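# Proximal Steps for $k$-Support and Cluster Norms in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity operator of the squared box $\Theta$-norm, which includes the squared $k$-support norm, is known to be computable in $O(d\log d)$ time. That of the cluster norm costs one singular value decomposition. We show that essentially the same budgets pay for $d$ consecutive evaluations, separated by adaptively chosen updates. For vectors, an exact proximal step which follows a change of $s$ coordinates takes amortized time $O(s\log(2d/s))$, and this is optimal for every $s$. For $d\times d$ matrices, a proximal step which follows a rank one update takes amortized time $d^{\omega-1}\le d^{1.38}$, up to logarithmic factors, where $\omega$ is the matrix multiplication exponent. Here the update directions must be known in advance, as they are in stochastic gradient methods. For single entries revealed online the bound is $d^{1.62}$. Both bounds are smaller than the size of the matrix, and neither assumes that the iterates have low rank.

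## 1 Introduction

We consider the cost of proximal methods for the regularizer defined, for $w\in\mathbb R^d$, by

$$\|w\|_\Theta=\sqrt{\inf_{\theta\in\Theta}\sum_{i=1}^d\frac{w_i^2}{\theta_i}},\qquad \Theta=\Big\{\theta>0:\ a\le\theta_i\le b,\ \sum_{i=1}^d(\theta_i-a)\le(b-a)\rho\Big\},\tag{1}$$

where $0\le a<b$ and $\rho>0$. This is the box $\Theta$-norm of McDonald, Pontil and Stamos (2014), whose parameter $c$ equals $da+(b-a)\rho$. The choice $a=0$, $b=1$, $\rho=k$ gives the $k$-support norm (Argyriou et al., 2012). Applying (1) to singular values gives the cluster norm (Jacob et al., 2008).

The main theorem of McDonald et al. states that the norm and the proximity operator of its square can be computed in $O(d\log d)$ time. Later work obtained the same bound for related operators (Chatterjee et al., 2014; Grussler and Giselsson, 2018; Liu et al., 2026). The underlying scalar equation is of a type which median search solves in linear time (Brucker, 1984), and an isolated evaluation cannot be faster than that. However, a stochastic proximal method (Duchi and Singer, 2009) evaluates the operator many times, and alters few coordinates in between. Our first aim is to determine the cost of such a step. The difficulty is that the operator couples all coordinates and typically changes all of them.

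Our second aim is to treat matrices, where a stochastic gradient has rank one and the dominant cost is the singular value decomposition (SVD). For a $d\times d$ matrix, up to logarithmic factors, a new SVD costs $d^\omega$ (Banks et al., 2020; Sobczyk, 2025), and updating the old one costs $d^2$ (Gu and Eisenstat, 1994, 1995). Faster updates exist for matrices of low rank (Brand, 2006; Avron et al., 2012), but the proximity operator of the cluster norm never lowers the rank when $a>0$. We know of no earlier subquadratic bound for high accuracy steps on general matrices.

Our contributions are the following.

- We compute the box $\Theta$-norm and apply its proximity operator exactly, after a change of $s$ coordinates, in amortized time $O(s\log(2d/s))$. We prove a matching lower bound (Theorems 4.1 and 4.2).
- We perform $d$ proximal steps for the cluster norm, with rank one updates in directions known in advance, in nearly the time of one matrix multiplication (Theorem 5.1(i)). The method applies to other spectral penalties as well.
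- We obtain a subquadratic bound when the directions are sparse and arrive online (Theorem 5.1(ii)).

Several tools are borrowed. Duchi et al. (2008) used a search tree with deferred updates to project onto the $\ell_1$ ball in $O(s\log d)$ time per step. Leaving keys partly unsorted goes back to Karp et al. (1988), and our coupled binary searches are in the spirit of Kirkpatrick and Snoeyink (1995). For matrices we use hierarchical representations (Hackbusch, 1999), whose relevance to products of rank one eigenvector updates is known from fast eigensolvers (Vogel et al., 2016). We batch the updates as in dynamic matrix inversion (Sankowski and Mucha, 2010; van den Brand et al., 2019). These tools apply here because a proximal step preserves the order of the magnitudes or eigenvalues, so one hierarchy remains valid across many nonlinear steps.

All algorithms are deterministic. Time is measured in arithmetic operations, square roots and comparisons on real numbers.

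In Section 2 we reduce the computation to a search on a convex function. We compute the norm in Section 3 and the proximity operator in Section 4. Section 5 treats matrices and Section 6 concludes. The lower bound and two auxiliary lemmas are proved in the appendix.

## 2 Properties of the Norm

In this section we put the solution found by McDonald et al. in a form suited to searching. Fix $\lambda\ge0$, let $A=a+\lambda$ and $B=b+\lambda$, and define

$$H(t)=\rho t+\sum_{i=1}^d(|w_i|-t)_+,\qquad \psi(\tau)=\frac{H(B\tau)-H(A\tau)}{(B-A)\tau}\quad(\tau>0).$$

The function $H$ is convex and $\psi(\tau)$ is the slope of one of its chords. Hence $\psi$ is continuous and nondecreasing. It equals $\rho-\|w\|_0$ for small $\tau$, where $\|w\|_0$ counts the nonzero coordinates, and it tends to $\rho$ at infinity.

If $\|w\|_0\le\rho$ we set $\tau^*=0$. Otherwise we let $\tau^*$ be the largest zero of $\psi$, so that $\psi(\tau)\le0$ exactly when $\tau\le\tau^*$.

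**Proposition 2.1** (McDonald et al., 2014). *If $\lambda>0$, the components of $\operatorname{prox}_{\frac\lambda2\|\cdot\|_\Theta^2}(w)$ are $\operatorname{sign}(w_i)\varphi(|w_i|)$, where*

$$\varphi(t)=\begin{cases}at/A,&0\le t\le A\tau^*,\\ t-\lambda\tau^*,&A\tau^*\le t\le B\tau^*,\\ bt/B,&t\ge B\tau^*.\end{cases}\tag{2}$$

*If $\tau^*$ is defined with $\lambda=0$, then*

$$\|w\|_\Theta^2=\frac1b\sum_{|w_i|>b\tau^*}w_i^2+\tau^*\!\!\sum_{a\tau^*<|w_i|\le b\tau^*}\!\!|w_i|+\frac1a\sum_{|w_i|\le a\tau^*}w_i^2,\tag{3}$$

*with the last term omitted when $a=0$.*

**Proof.** For fixed $\theta$, the proximal objective is minimized at $x_i=\theta_iw_i/(\theta_i+\lambda)$. Both claims therefore reduce to minimizing $\sum_iw_i^2/(\theta_i+\lambda)$ over the closure of $\Theta$, with $0/0=0$.

If $\tau^*=0$, take $\theta_i=b$ on the support of $w$ and $\theta_i=a$ elsewhere. Otherwise let $\theta_i+\lambda$ be the point of $[A,B]$ nearest to $|w_i|/\tau^*$. This choice minimizes $w_i^2/(\theta_i+\lambda)+(\tau^*)^2\theta_i$ over $[a,b]$, and

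$$\sum_i(\theta_i-a)=\frac1{\tau^*}\sum_i\big[(|w_i|-A\tau^*)_+-(|w_i|-B\tau^*)_+\big]=(b-a)(\rho-\psi(\tau^*))=(b-a)\rho.$$

So $\theta$ is optimal, with multiplier $(\tau^*)^2$. Substitution gives (2) and (3). ∎

We must locate both $A\tau^*$ and $B\tau^*$ among the numbers $|w_i|$. Given a guess for each, one comparison resolves at least one of the two guesses.

**Lemma 2.1.** *Let $A,\tau^*,u,v>0$. Let $\gamma$ be the slope of the chord of $H$ between $u$ and $v$, or any subgradient of $H$ at $u$ if $u=v$. If $\gamma\le0$, then $\min(u/A,v/B)\le\tau^*$. If $\gamma>0$, then $\max(u/A,v/B)>\tau^*$.*

**Proof.** Call the minimum $\tau_1$ and the maximum $\tau_2$. Then $A\tau_1\le\min(u,v)\le A\tau_2$ and $B\tau_1\le\max(u,v)\le B\tau_2$. Chord slopes of a convex function are nondecreasing in both endpoints, so $\psi(\tau_1)\le\gamma\le\psi(\tau_2)$. ∎

## 3 Computation of the Norm

In this section we describe how $w$ is stored and how $\tau^*$ is found. Fix $s\in\{1,\dots,d\}$ and let $q=\lceil d/s\rceil$. We call the numbers $|w_i|$ *keys*, and store their signs separately.

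The keys are kept in at most $2q$ *buckets*. A bucket is an unsorted doubly linked list, possibly empty, of fewer than $2s$ keys. The buckets are the leaves of an AVL tree. Each index $i$ points to its list entry, and each entry points to its bucket. Every node stores three items:

1. A closed interval containing its keys. The root has $[0,\infty)$, and the interval of an internal node is divided between its children at a point called the *separator*.
2. The number, the sum and the sum of squares of its keys.
3. A pending nondecreasing affine map, still to be applied to everything below it. At a leaf, this map converts the stored numbers into keys.

An affine map can be applied to a whole subtree in constant time by updating these items at its root. Whenever we visit an internal node, including in a rotation, we first pass its pending map to its children.

**Theorem 3.1.** *The structure can be initialized at $w=0$ in $O(d)$ time. A coordinate can be read or overwritten in amortized time $O(\log(2d/s))$. For any $a,b,\rho,\lambda$, both $\tau^*$ and $\|w\|_\Theta$ can be computed in time $O(s+\log(2d/s))$.*

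**Proof.** *Reading and writing.* Initially we use $q$ buckets of at most $s$ zeros, with all separators zero. Reading or deleting a key involves one path, of length $O(\log 2q)$. To insert a key, we descend to a bucket whose interval contains it, and store a preimage of the key under the bucket's map. A preimage exists, because the map can be constant only when the interval has collapsed to that constant.

A bucket which reaches $2s$ keys is evaluated explicitly and split into halves by linear time selection (Blum et al., 1973). Its map is reset and the tree is rebalanced. This costs $O(s+\log2q)$ and is preceded by at least $s$ insertions into that bucket. After every $d$ overwrites we rebuild $q$ buckets of at most $s$ keys by recursive selection, in time $O(d\log2q)$. At most $q$ splits occur between rebuilds. This proves the amortized bound and the bound on the number of buckets.

*One search.* A search classifies each key as *above* a target, meaning strictly greater, or as *below* it. It descends the tree, using the separators as pivots. Inside a bucket, the pivot is the median of the unclassified keys, with ties ordered arbitrarily. If the pivot is at most the target, the keys to its left are classified below. Otherwise those to its right are classified above. A pivot which is itself a key is classified with them.

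We maintain the number, sum and sum of squares of the keys classified above. Hence at each pivot $u$ we know the number $N$ and the sum $R$ of all keys to its right. This gives $H(u)=R+(\rho-N)u$ and the subgradient $\rho-N$. Apart from comparing pivots with the target, the search costs $O(\log2q+s+s/2+\cdots)=O(s+\log2q)$.

*Two coupled searches.* A search with target $0$ finds $\|w\|_0$ and settles whether $\tau^*=0$. Suppose $\tau^*>0$. We run two searches, with the unknown targets $A\tau^*$ and $B\tau^*$. If $A=0$, the first has already been done. While both are active, a zero pivot is resolved trivially, and otherwise Lemma 2.1 resolves one of the two pivots in constant time.

Suppose the first search ends first; the other case is symmetric. Let $u^-$ be its largest pivot not exceeding the target, or $0$ if there is none. Let $u^+$ be its smallest pivot exceeding the target, or $\infty$ if there is none. Then $A\tau^*\in[u^-,u^+)$, and $H$ is a known affine function on this interval. Consider a pivot $v>0$ of the second search. If $Av/B\notin[u^-,u^+)$, we know whether $v\le B\tau^*$. Otherwise we decide this by evaluating $\psi(v/B)$ in constant time.

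*The threshold.* At the end we know the number $N_A$ and sum $R_A$ of the keys exceeding $A\tau^*$, and likewise $N_B$ and $R_B$. For $\tau=\tau^*$, and for slightly larger $\tau$,

$$H(B\tau)-H(A\tau)=\big[(\rho-N_B)B-(\rho-N_A)A\big]\tau-(R_A-R_B).$$

This vanishes at $\tau^*$ and is positive to its right. So the bracket is positive, and

$$\tau^*=\frac{R_A-R_B}{(\rho-N_B)B-(\rho-N_A)A}.\tag{4}$$

Running the procedure with $\lambda=0$ provides all the sums in (3). ∎

## 4 Proximity Operator

We now apply the operator without visiting most of the coordinates. In an *$s$-sparse step*, the user reads at most $s$ coordinates of $w$, overwrites at most $s$ coordinates, and chooses $a,b,\rho$ and $\lambda\ge0$. Then $w$ is replaced by $\operatorname{prox}_{\frac\lambda2\|\cdot\|_\Theta^2}(w)$ and its norm is reported. Every choice may depend on the earlier answers.

**Theorem 4.1.** *Starting from $w=0$, any $T$ consecutive $s$-sparse steps can be performed exactly in time $O(d+Ts\log(2d/s))$.*

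> **Algorithm 1.** Replacing $w$ by $\operatorname{prox}_{\frac\lambda2\|\cdot\|_\Theta^2}(w)$, for $\lambda>0$.
>
> 1. Compute $\tau^*$ by Theorem 3.1, and visit the root.
> 2. If neither $A\tau^*$ nor $B\tau^*$ is interior to the interval of the visited node, apply the appropriate affine piece of (2) to that node.
> 3. Otherwise, at an internal node, visit both children and then recompute the node's interval and sums.
> 4. Otherwise, at a leaf, apply $\varphi$ to each key and to the interval, recompute the sums, and reset the pending map.

**Proof.** The function $\varphi$ is continuous and nondecreasing, and it maps $[0,\infty)$ onto itself. Applying it to all keys and interval endpoints therefore leaves a valid tree, and by Proposition 2.1 this tree represents the new vector. Intervals at the same depth have disjoint interiors, as do the intervals of the leaves. Hence line 3 is executed at most twice per depth, and line 4 at most twice in all. Algorithm 1 thus costs $O(s+\log(2d/s))$. Theorem 3.1 accounts for the rest of the step. ∎

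Any starting vector can be loaded by steps with $\lambda=0$, which gives the following.

**Corollary 4.1.** *Starting from any $w\in\mathbb R^d$, one can perform $d$ proximal steps for the squared $k$-support norm or box $\Theta$-norm, each preceded by a change of one coordinate, in $O(d\log d)$ total time.*

When $d/s$ is bounded, the cost per step in Theorem 4.1 is that of reading the update. The next result shows that the bound is also optimal in the rest of the range.

**Theorem 4.2.** *Let $d/s$ exceed a suitable absolute constant. In the algebraic computation tree model, every algorithm needs $\Omega(d\log(d/s))$ operations on some sequence of $O(d/s)$ $s$-sparse steps. This holds even for the $k$-support norm with $k=1$.*

## 5 Spectral Regularization

In this section we consider matrices $W\in\mathbb R^{d\times m}$. Let $n$ be the least power of two with $n\ge d+m$. Let $\omega\in(2,3]$ be any constant such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; one may take $\omega=2.372$ (Vassilevska Williams et al., 2024). We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

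A *penalty* is a closed proper convex function $g$ on $\mathbb R^n$ which is invariant under permutations and sign changes. It acts on $W$ through the vector $\sigma(W)$ of singular values, padded with zeros. Our main example is $g=\frac\lambda2\|\cdot\|_\Theta^2$. Padding does not alter (1) when $a,b,\rho$ are fixed.

We use two standard facts (Beck, 2017, Chapter 7). First, $\operatorname{prox}_{g\circ\sigma}$ keeps the singular vectors and applies $\operatorname{prox}_g$ to the singular values. Second, a permutation invariant closed proper convex function $G$ of the eigenvalues of a symmetric matrix is convex in the matrix. Its proximity operator keeps the eigenvectors and applies $\operatorname{prox}_G$ to the eigenvalues. Both operators are nonexpansive in $\|\cdot\|_F$.

We study the recursion

$$W_0=0,\qquad W_t=\operatorname{prox}_{g_t\circ\sigma}\big(W_{t-1}+\xi_tu_tv_t^\top\big),\qquad t=1,\dots,T,\tag{5}$$

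where $\|u_t\|,\|v_t\|,|\xi_t|\le1$. The normalization is harmless: replacing $\xi_t$ by $\xi_t/C$ and $g_t$ by $C^{-2}g_t(C\,\cdot)$ divides every $W_t$ by $C$. A nonzero starting matrix can be loaded by $m$ steps with $g_t=0$.

An algorithm *simulates (5) to accuracy* $\varepsilon\in(0,1)$ if it does the following.

- At step $t$ it reports $u_t^\top W_{t-1}v_t$ within $\varepsilon$, and only then receives $\xi_t$ and $g_t$.
- It then reports every singular value of $W_t$ within $\varepsilon$.
- At the end it returns $W_T$ within $\varepsilon$ in Frobenius norm.

Here $W_t$ is the exact sequence determined by the choices actually made. The notation $\tilde O$ hides a fixed power of $\log(nT/\varepsilon)$.

**Theorem 5.1.** *The recursion (5) can be simulated to accuracy $\varepsilon$ with two evaluations of the vector operator $\operatorname{prox}_{g_t}$ per step, and the following additional time.*

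*(i) If the directions $u_t,v_t$ are known $n$ steps in advance, the time is $\tilde O(n^\omega+Tn^{\omega-1})$.*

*(ii) If $u_t,v_t$ are revealed only at step $t$ and have at most $s$ nonzero entries, the time is $\tilde O\big(n^\omega+T(n^{1+1/(4-\omega)}+ns)\big)$.*

The proof keeps the spectrum explicitly and the changes of basis in compressed form. Write $n=2^L$. Let $\operatorname{blk}_l(Z)$ retain the consecutive diagonal blocks of size $2^l$ of an $n\times n$ matrix $Z$, and set the other entries to zero. We denote by $\mathcal H(r)$ the matrices given, through their factors, in the form

$$M=\sum_{l=0}^L\operatorname{blk}_l(X_lY_l^\top),\qquad X_l,Y_l\in\mathbb R^{n\times r}.$$

The next two lemmas are versions of known facts about hierarchical matrices and rank one updates. We prove them in the appendix in the form needed here.

**Lemma 5.1.** *Let $M,M'\in\mathcal H(r)$ and $Z\in\mathbb R^{n\times p}$. Then $MZ$ and $M^\top Z$ can be computed in time $O(Ln\max(p,r)r^{\omega-2})$. An exact representation of $MM'$ in $\mathcal H(2r)$ can be computed in time $O(L^2nr^{\omega-1})$.*

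**Lemma 5.2.** *Let $D$ be diagonal with nondecreasing entries, and suppose that $\|D\|\le1$, $|\xi|\|z\|^2\le1$ and $0<\varepsilon_0<1$. In time $n\log^{O(1)}(n/\varepsilon_0)$ one can compute a diagonal matrix $D'$ with nondecreasing entries, and $M\in\mathcal H(r_0)$ with $r_0=O(\log^2(n/\varepsilon_0))$, such that for some orthogonal matrix $Q$*

$$\|M-Q\|\le\varepsilon_0,\qquad\|D+\xi zz^\top-QD'Q^\top\|_F\le\varepsilon_0.$$

**Proof of Theorem 5.1.** *Reduction to symmetric matrices.* Let $\mathcal D(W)=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ and $p^\pm=(u,\pm v)/\sqrt2$, padded with zeros to dimension $n$. Then

$$\mathcal D(uv^\top)=p^+(p^+)^\top-p^-(p^-)^\top,\qquad (p^+)^\top\mathcal D(W)p^+=u^\top Wv.$$

For a penalty $g$ define $G(x)=g(x_+)+g(x_-)$, where $x_-=(-x)_+$. This function is permutation invariant. It is convex because $g$ is nondecreasing on the nonnegative orthant. Moreover,

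$$\operatorname{prox}_G(y)=\operatorname{prox}_g(y_+)-\operatorname{prox}_g(y_-).\tag{6}$$

Indeed, $\|x-y\|^2\ge\|x_+-y_+\|^2+\|x_--y_-\|^2$ for all $x$. Equality holds at the right side of (6), since $\operatorname{prox}_g$ preserves nonnegativity and zero coordinates.

Let $\mathcal P$ be the proximity operator induced by $G$ on symmetric matrices. It is nonexpansive and fixes $0$. Each singular triple $(\sigma,x,y)$ of $W$ gives eigenvalues $\pm\sigma$ of $\mathcal D(W)$, with eigenvectors $(x,\pm y)/\sqrt2$, and the other eigenvalues vanish. So (6) implies $\mathcal P(\mathcal D(W))=\mathcal D(\operatorname{prox}_{g\circ\sigma}(W))$.

One step of (5) is therefore two steps of a recursion

$$S_0=0,\qquad S_t=\mathcal P_t(S_{t-1}+\xi_tp_tp_t^\top),\qquad\|p_t\|\le1,\tag{7}$$

the first of which uses the identity for $\mathcal P_t$. From now on $t$ indexes the steps of (7). We will group them into phases of length at most $n$, and fill the last phase with null steps. Let $T'\le2T+n$ be the resulting number of steps. After scaling by $4T'$ we have $|\xi_t|\le1/(4T')$, and hence $\|S_t\|_F\le1/4$.

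*The computed sequence.* Put $\varepsilon_0=\varepsilon/(36T'^2)$, $D_0=0$ and $\hat O_0=I$. At step $t$ let

$$z_t=\hat O_{t-1}^\top p_t,$$

and report $z_t^\top D_{t-1}z_t$. Apply Lemma 5.2 to $(D_{t-1},\xi_t,z_t)$, obtaining $D'_t$ and $M_t$, with associated orthogonal matrix $Q_t$. Set $D_t=\mathcal P_t(D'_t)$ using (6), and define $\hat O_t=M_1\cdots M_t$. This product will be formed only at the ends of phases.

The diagonal of $D_t$ is again nondecreasing. To see this, let $x=\operatorname{prox}_G(y)$, and suppose that $y_i\le y_j$ but $x_i>x_j$. Exchanging $x_i$ and $x_j$ would not increase the proximal objective, contradicting uniqueness. Thus no permutation ever has to be inserted between the factors $M_t$. This is essential, because $\mathcal H(r)$ is not closed under permutations.

*Accuracy.* Let $O_t=Q_1\cdots Q_t$ and $\tilde S_t=O_tD_tO_t^\top$. We show by induction that Lemma 5.2 applies at every step, and that

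$$\|\hat O_t-O_t\|\le(1+\varepsilon_0)^t-1\le2T'\varepsilon_0,\qquad\|\tilde S_t-S_t\|_F\le3t\varepsilon_0.\tag{8}$$

The bounds for $t-1$ give $\|z_t\|\le2$ and $\|D_{t-1}\|_F\le1$, so the lemma applies. The first bound for $t$ follows from $\|M_t-Q_t\|\le\varepsilon_0$.

For the second, let $\tilde p_t=O_{t-1}z_t$. Then $\|\tilde p_t-p_t\|\le2T'\varepsilon_0$, so $\|\tilde p_t\tilde p_t^\top-p_tp_t^\top\|_F\le6T'\varepsilon_0$. We have $\tilde S_t=\mathcal P_t(O_tD'_tO_t^\top)$, and $O_tD'_tO_t^\top$ is within $\varepsilon_0$ of $\tilde S_{t-1}+\xi_t\tilde p_t\tilde p_t^\top$. By nonexpansiveness,

$$\|\tilde S_t-S_t\|_F\le\|\tilde S_{t-1}-S_{t-1}\|_F+\varepsilon_0+\tfrac32\varepsilon_0,$$

which proves (8).

The reported number equals $\tilde p_t^\top\tilde S_{t-1}\tilde p_t$, so it is within $9T'\varepsilon_0$ of $p_t^\top S_{t-1}p_t$. By Weyl's inequality, the entries of $D_t$ are within $3T'\varepsilon_0$ of the eigenvalues of $S_t$. Finally, $\hat O_{T'}D_{T'}\hat O_{T'}^\top$ can be formed in time $O(n^\omega)$, and is within $9T'\varepsilon_0$ of $S_{T'}$ in Frobenius norm. After undoing the scaling, all errors are at most $\varepsilon$.

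*Time in case (i).* Apart from finding $z_t$ and evaluating (6), a step costs $\tilde O(n)$. We use phases of $n$ steps. At the start of a phase $\hat O$ is known explicitly. We multiply $\hat O^\top$ by the matrix of the next $n$ directions and pass the result to Algorithm 2.

> **Algorithm 2.** $\mathrm{Run}(Z)$, for a block of $k$ steps following step $t_0$, where $k$ is a power of two.
>
> The input is $Z=\hat O_{t_0}^\top[p_{t_0+1},\dots,p_{t_0+k}]$. The output is $M_{t_0+1}\cdots M_{t_0+k}\in\mathcal H(kr_0)$.
>
> 1. If $k=1$, perform the step with $z_{t_0+1}=Z$ and return $M_{t_0+1}$.
> 2. Split $Z=[Z_1,Z_2]$ into halves and compute $M'=\mathrm{Run}(Z_1)$.
> 3. Compute $M''=\mathrm{Run}(M'^\top Z_2)$.
> 4. Return $M'M''$.

By induction on $k$, every call receives the stated input and returns the stated output. The steps are performed in their proper order, so $\xi_t$ and $g_t$ are not needed early. By Lemma 5.1 the time satisfies $C(k)\le2C(k/2)+\tilde O(nk^{\omega-1})$, with $C(1)=\tilde O(n)$. Since $\omega>2$, this gives $C(n)=\tilde O(n^\omega)$. Multiplying $\hat O$ by the returned matrix also costs $\tilde O(n^\omega)$. There are $O(1+T/n)$ phases, which proves (i).

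*Time in case (ii).* We use phases of $K$ steps, where $K$ is the largest power of two not exceeding $n^{1/(4-\omega)}$. In the phase following step $t_0$ we compute

$$z_t=M_{t-1}^\top\cdots M_{t_0+1}^\top\big(\hat O_{t_0}^\top p_t\big)$$

from right to left, in time $O(ns)+\tilde O(nK)$. At the end of the phase we multiply its $K$ factors along a binary tree, in time $\tilde O(nK^{\omega-1})$. We then update $\hat O$ in time $\tilde O(n^2K^{\omega-2})$. The amortized cost of a step is $\tilde O(ns+nK+n^2K^{\omega-3})$, which proves (ii). ∎

**Remark 5.1.** The exponent in (i) can be improved only by improving matrix multiplication, since $d$ steps with $g_t=0$ compute an arbitrary product $\sum_tu_tv_t^\top$ to the prescribed accuracy. Some hypothesis such as advance knowledge or sparsity is also needed. Without one, the reported numbers answer $d$ online queries $u^\top Wv$ on a Boolean $d\times d$ matrix. Under the online matrix-vector conjecture this takes time $d^{3-o(1)}$ (Henzinger et al., 2015).

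### 5.1 Cluster Norm and Multitask Learning

For the box $\Theta$-norm, the vector operators in Theorem 5.1 cost $O(n\log n)$ and do not affect the bounds. Multitask matrices are often far from square, and the bound adapts to their shape. By transposing we may assume $m\le d$.

**Corollary 5.1.** *Suppose each $g_t$ is a nonnegative multiple of a squared box $\Theta$-norm, as for the cluster norm and the spectral $k$-support norm. If the directions are known $m$ steps in advance, then (5) can be simulated to accuracy $\varepsilon$ in time $\tilde O((T+m)\,d\,m^{\omega-2})$.*

**Proof.** Divide the steps into batches of $m$. At the start of a batch we hold an explicit approximation $W$ of the iterate. We find a matrix $U$ with at most $2m$ orthonormal columns, whose range contains the columns of $W$ and the vectors $u_t$ of the batch. If $d\le2m$ we take $U=I$. Otherwise we use a Householder QR factorization, which costs $\tilde O(dm^{\omega-1})$ (Demmel et al., 2007).

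The proximity operator commutes with left multiplication by $U$. We may therefore apply Theorem 5.1(i) to matrices of size at most $2m\times m$, loading $U^\top W$ and then using the directions $(U^\top u_t,v_t)$. The columns of $W$ have norm at most $T+1$, so rescaling affects only the logarithmic factors. Including the products with $U$ and $U^\top$, a batch costs $\tilde O(dm^{\omega-1})$. Errors from different batches add, by nonexpansiveness, so accuracy $\varepsilon/T$ per batch suffices. ∎

Stochastic proximal gradient descent on losses $\ell_t(u_t^\top Wv_t)$ is the case $\xi_t=-\eta_t\ell_t'(u_t^\top W_{t-1}v_t)$ of (5). In matrix completion, $u_t$ and $v_t$ are coordinate vectors. In multitask learning, $u_t$ is a feature vector and $v_t$ selects the task. The examples can be drawn before they are used, so Corollary 5.1 applies.

If $\ell_t$ is convex and $\eta_t\ell'_t$ is $2$-Lipschitz, the gradient step is nonexpansive, and using the reported value changes $\xi_t$ by at most $2\varepsilon$. The output is then within $(2T+1)\varepsilon$ of the iterate of the exact method.

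### 5.2 Centered Penalties

Jacob et al. (2008) penalize $W\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/m$ subtracts the mean task.

**Corollary 5.2.** *For the penalties $g_t(\sigma(W\Pi))$, the bounds of Theorem 5.1 and Corollary 5.1 continue to hold, with the singular values of $W_t\Pi$ reported in place of those of $W_t$.*

**Proof.** The decomposition $W=W\Pi+W(I-\Pi)$ is orthogonal, and $\operatorname{prox}_{g\circ\sigma}$ does not enlarge the row space. Hence the centered proximity operator maps $W$ to $\operatorname{prox}_{g\circ\sigma}(W\Pi)+W(I-\Pi)$. It follows that $W_t\Pi$ obeys (5) with directions $(u_t,\Pi v_t)$.

The other component is $\bar w_t\mathbf 1^\top$, where $\bar w_t=\bar w_{t-1}+\xi_t(\mathbf 1^\top v_t/m)u_t$. It is maintained and queried in $O(n)$ time per step. In case (ii), $\Pi v_t$ is a sparse vector plus a multiple of $\mathbf 1$, so it suffices to compute $\hat O^\top(0,\mathbf 1,0)$ once per phase. ∎

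## 6 Conclusion

We showed that a proximal step for the box $\Theta$-norm costs amortized time of order $s\log(2d/s)$ when $s$ coordinates change, and that this cannot be improved. For the cluster norm and the spectral $k$-support norm, $\min(d,m)$ stochastic proximal steps cost about as much as one SVD.

These are operation counts in real arithmetic. The subquadratic matrix bounds rely on fast matrix multiplication, and we have not studied their floating point behaviour or practical speed. We also do not know whether the exponent $1+1/(4-\omega)$ for online updates is optimal.

## A Appendix

This appendix contains the proofs of the lower bound and of the two lemmas in Section 5.

**Proof of Theorem 4.2.** Ben-Or (1983) showed that an algebraic computation tree which decides membership in a set $E\subseteq\mathbb R^N$ with $\#E$ connected components has depth $\Omega(\log\#E)-O(N)$.

Let $q=\lfloor(d-1)/s\rfloor$ and $N=qs$. Let $y^0\in\mathbb R^N$ contain each of $1,\dots,q$ exactly $s$ times, and let $E$ be the set of its rearrangements. Then $\#E=N!/(s!)^q\ge(q/e)^N$. It suffices to decide whether $y\in E$ using $O(q)$ steps and $O(N)$ further operations.

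First check that $y\in[1,q]^N$. Load $w=(y,0,\dots,0,q+1)$ in $q+1$ steps, and define $w^0$ from $y^0$ in the same way. Write $F_w(t)=\sum_i(w_i-t)_+$. For $k=1$ the norm is the $\ell_1$ norm. On a nonnegative vector $x$, the proximity operator of $\frac\lambda2\|\cdot\|_1^2$ is soft thresholding at the unique $\kappa$ satisfying $\kappa=\lambda F_x(\kappa)$.

For $j=1,\dots,2q$, perform a step with $\lambda=1/(2F_{w^0}(j/2))$, and reject unless the last coordinate decreases by exactly $1/2$. If the earlier tests have passed, test $j$ passes exactly when $F_w(j/2)=F_{w^0}(j/2)$, where $w$ is the loaded vector. So every $y\in E$ is accepted.

Conversely, suppose all tests pass. On each interval $[i,i+1]$ with $1\le i<q$, the convex function $F_y$ agrees with the affine function $F_{y^0}$ at both endpoints and at the midpoint. Hence they agree on $[1,q]$. Both have slope $-N$ to the left of $1$ and vanish to the right of $q$. Thus $F_y=F_{y^0}$, and comparing the jumps of the derivatives gives $y\in E$. ∎

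**Proof of Lemma 5.1.** By padding we may assume that $r$ is a power of two and that $p$ is a multiple of $r$. Suppose $r\le n$, and consider one term $M_l=\operatorname{blk}_l(X_lY_l^\top)$. If $2^l\ge r$, we apply the two factors of each block in turn. If $2^l<r$, we compute the $n/r$ diagonal $r\times r$ blocks of $X_lY_l^\top$, erase the unwanted entries, and multiply by $Z$.

Either way we use $O(np/r^2)$ products of $r\times r$ matrices, which cost $O(npr^{\omega-2})$. If $r>n$, forming $M_l$ explicitly and multiplying costs $O(pn^{\omega-1})$, which is no larger. Summing over $l$ proves the first claim, and transposition only exchanges the factors.

For the second claim, let $M_{<l}=\sum_{j<l}M_j$ and $M'_{\le l}=\sum_{j\le l}M'_j$. Both are block diagonal with blocks of size $2^l$, so multiplication by them commutes with $\operatorname{blk}_l$. Therefore

$$MM'=\sum_l\big(M_lM'_{\le l}+M_{<l}M'_l\big)=\sum_l\operatorname{blk}_l\Big(\big[X_l,\ M_{<l}X'_l\big]\big[(M'_{\le l})^\top Y_l,\ Y'_l\big]^\top\Big).$$

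The new factors have $2r$ columns, and are obtained by $O(L)$ applications of the first claim. ∎

**Proof of Lemma 5.2.** We follow the approach of Gu and Eisenstat (1995), which solves the secular equation using expansions of multipole type (Greengard and Rokhlin, 1987).

If $\xi<0$, negate the matrix and reverse the order of the coordinates. Since $n$ is a power of two, reversal preserves $\mathcal H(r)$. We may thus absorb $\xi$ into $z$ and consider $D+zz^\top$ with $\|z\|\le1$.

*Separation.* Let $\eta=\varepsilon_0/(10n^2)$. Replace $D_{ii}$ by $\delta_i=D_{ii}+i\eta$, and replace by $\eta$ each $z_i$ with $|z_i|<\eta$. This changes the matrix by at most $6\eta n^{3/2}\le0.6\varepsilon_0$ in Frobenius norm. Now $\delta_{i+1}-\delta_i\ge\eta$, $|z_i|\ge\eta$, $\|z\|^2\le2$ and $-1\le\delta_i\le1.1$. Set $\delta_{n+1}=4$.

By Bunch et al. (1978), the eigenvalues $\mu_j$ of the modified matrix are the zeros of

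$$h(x)=1+\sum_{i=1}^n\frac{z_i^2}{\delta_i-x},$$

with one in each interval $(\delta_j,\delta_{j+1})$, and $\mu_n\le\delta_n+\|z\|^2\le3.1$. The eigenvectors are $(z_i/(\delta_i-\mu_j))_{i=1}^n$. Let $Q$ have these vectors, normalized, as its columns.

On each interval $h'\ge\eta^2/25$. If $|\mu_j-\delta_i|\le\eta/2$, the other poles are at distance at least $\eta/2$ from $\mu_j$. Then $h(\mu_j)=0$ gives $\eta^2/|\mu_j-\delta_i|\le1+4/\eta\le5/\eta$. Consequently

$$\mu_j\in I_j:=[\delta_j+\Delta,\ \delta_{j+1}-\Delta],\qquad\Delta=\eta^3/5.$$

*Compression.* Let $x_j\in I_j$ be arbitrary, let $P$ be a positive integer, and put $\kappa=2^{-P}$. We construct $\hat C(x)\in\mathcal H(r)$, with $r=O(P\log(1/\Delta))$, whose entries equal $1/(\delta_i-x_j)$ up to relative error $\kappa$.

Level $0$ holds the diagonal. Level $l\ge1$ holds the entries whose indices lie in opposite halves of one block of size $2^l$. Each block has two such submatrices, and in each of them the points $\delta_i$ and the points $x_j$ lie on opposite sides of a gap of length at least $\Delta$. Measuring from the midpoint of the gap, write $|\delta_i-x_j|=\alpha_i+\beta_j$ with $\alpha_i,\beta_j\in[\Delta/2,5]$. If $\gamma$ is the power of two with $\gamma/2<\alpha_i\le\gamma$, then

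$$\sum_{p=0}^{P-1}\frac{(\gamma-\alpha_i)^p}{(\gamma+\beta_j)^{p+1}}=\frac1{\alpha_i+\beta_j}\left(1-\Big(\frac{\gamma-\alpha_i}{\gamma+\beta_j}\Big)^P\right).$$

The last ratio lies in $[0,1/2]$, so the relative error is at most $\kappa$. Each pair $(\gamma,p)$ contributes a matrix of rank one, supported on the rows belonging to $\gamma$. There are $O(\log(1/\Delta))$ values of $\gamma$. This gives $\hat C(x)$ in time $O(Lnr)$.

*Eigenvalues.* We bisect all the intervals $I_j$ simultaneously, for $P$ rounds. In each round, multiplying $\hat C(x)^\top$ by $(z_i^2)_i$ evaluates $h$ at all the midpoints $x_j$, with error at most $2\kappa/\Delta$. A sign can be wrong only if $|x_j-\mu_j|\le50\kappa/(\Delta\eta^2)$. So $\mu_j$ always stays within this distance of the current interval. The final intervals have length at most $5\kappa$, and their midpoints satisfy

$$|x_j-\mu_j|\le55\kappa/(\Delta\eta^2)\le11\kappa/\Delta^2.$$

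We take $D'=\operatorname{diag}(x)$, whose entries are increasing.

*Eigenvectors.* Since $|\delta_i-x_j|\ge\Delta$, the entries of $\operatorname{diag}(z)\hat C(x)$ equal $z_i/(\delta_i-\mu_j)$ up to relative error $\kappa'=12\kappa/\Delta^3$. Let $M$ be this matrix with its columns normalized. Diagonal scalings preserve $\mathcal H(r)$. The levels of $\hat C(x)$ have disjoint supports, so its entrywise square lies in $\mathcal H(r^2)$, with factors formed from pairwise products of the original factor columns. One multiplication by $(z_i^2)_i$ therefore gives all the squared column norms.

Each column of $M$ is within $2\kappa'$ of the corresponding column of $Q$. Choose $P=O(\log(n/\varepsilon_0))$ so that $\sqrt n\,\kappa'\le0.4\varepsilon_0$. Then $\|M-Q\|\le\varepsilon_0$ and $\|D'-\operatorname{diag}(\mu)\|_F\le0.4\varepsilon_0$. Adding the initial perturbation proves the second inequality of the lemma. Finally, $r=O(\log^2(n/\varepsilon_0))$, and Lemma 5.1 gives the time bound. ∎

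## References

- A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.
- H. Avron, S. Kale, S. Kasiviswanathan and V. Sindhwani. Efficient and practical stochastic subgradient descent for nuclear norm regularization. *ICML*, 2012.
- J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *FOCS*, 2020.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
- M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.* 7, 1973.
- M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.* 415, 2006.
- J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
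- P. Brucker. An $O(n)$ algorithm for quadratic knapsack problems. *Oper. Res. Lett.* 3, 1984.
- J. Bunch, C. Nielsen and D. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numer. Math.* 31, 1978.
- S. Chatterjee, S. Chen and A. Banerjee. Generalized Dantzig selector: application to the $k$-support norm. arXiv:1406.5291, 2014.
- J. Demmel, I. Dumitriu and O. Holtz. Fast linear algebra is stable. *Numer. Math.* 108, 2007.
- J. Duchi, S. Shalev-Shwartz, Y. Singer and T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. *ICML*, 2008.
- J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR* 10, 2009.
- L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.
- C. Grussler and P. Giselsson. Efficient proximal mapping computation for unitarily invariant low-rank inducing norms. arXiv:1810.07570, 2018.
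- M. Gu and S. Eisenstat. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. *SIAM J. Matrix Anal. Appl.* 15, 1994.
- M. Gu and S. Eisenstat. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.* 16, 1995.
- W. Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices, Part I. *Computing* 62, 1999.
- M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
- L. Jacob, F. Bach and J.-P. Vert. Clustered multi-task learning: a convex formulation. *NIPS*, 2008.
- R. Karp, R. Motwani and P. Raghavan. Deferred data structuring. *SIAM J. Comput.* 17, 1988.
- D. Kirkpatrick and J. Snoeyink. Tentative prune-and-search for computing fixed-points with applications to geometric computation. *Fund. Inform.* 22, 1995.
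- J. Liu, A. Lodi and S. Shafiee. GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306, 2026.
- A. McDonald, M. Pontil and D. Stamos. New perspectives on $k$-support and cluster norms. arXiv:1403.1481, 2014. Extended version: arXiv:1512.08204.
- P. Sankowski and M. Mucha. Fast dynamic transitive closure with lookahead. *Algorithmica* 56, 2010.
- A. Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. *ICALP*, 2025.
- V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024.
- J. Vogel, J. Xia, S. Cauley and V. Balakrishnan. Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions. *SIAM J. Sci. Comput.* 38, 2016.
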